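\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\inte}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Approximate Nash equilibrium of scalar games with arbitrary strategic variables: three players are the only exception}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which pure equilibria of an $n$-player game can be produced by a change of strategic variables. Strategy sets are cubes and payoffs are continuous. A system of strategic variables is a homeomorphism of the outcome space that preserves each player's boundary strategies.
\begin{enumerate}
\item If strategies are scalar and $n=2$ or $n\geq4$, then for every $\eps>0$ every game has a pure $\eps$-equilibrium in some smooth system.
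\item In every other case with $n\geq2$, some polynomial zero-sum game has no pure $\frac14$-equilibrium in any system. For three players with scalar strategies the obstruction is a knot, and it disappears when two of the players are symmetric.
\item For scalar strategies and $n\geq4$, we characterize the limits of approximate equilibria over all systems. Suppose also that payoffs are smooth and own marginal payoffs point inward at the boundary. Then, after almost every small linear perturbation, the outcomes that are strict Nash equilibria in some system contain a non-empty open set. This remains true within zero-sum games.
\end{enumerate}
\end{abstract}

\begin{description}
\item[Keywords:] multi-player zero-sum game, strategic variables, existence of pure equilibrium, knot
\end{description}

\section{Introduction}

A player can often describe his behavior by more than one variable. A firm, for example, may fix its output or its price. The choice can affect the Nash equilibrium, because it changes what a deviating rival takes as given\footnote{See \citet{sv}.}. \citet{sta} study a three-player zero-sum game in which two players are symmetric. Under quasi-concavity and quasi-convexity assumptions they find that the variable of the third player does not matter, and they ask for an extension to general multi-player zero-sum games. The equivalence theorems in this literature require convexity, together with two players, full symmetry, or symmetry of all players but one\footnote{See \citet{st17}, \citet{hst} and \citet{stb}, respectively. The main tool is the minimax theorem of \citet{sion}.}.

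We drop symmetry and convexity, and consider all \emph{systems of strategic variables} at once. These are the continuous invertible changes of coordinates that preserve the boundary strategies of each player. Strategy sets are cubes, payoffs are continuous, and nobody randomizes. Section 3 proves the following.
\begin{enumerate}
\item Every game of a given format with $n\geq2$ players has, for every $\eps>0$, an $\eps$-equilibrium in some system if and only if all strategies are scalar and $n\neq3$. The answer is the same for zero-sum games (Theorem \ref{t1}).
\item For $n\geq4$ players with scalar strategies, an outcome is a limit of such equilibria if and only if it maximizes each player's payoff on some compact connected set joining his two extreme strategies (Theorem \ref{t2}). This gives a necessary and sufficient condition for equilibrium payoffs to be independent of the strategic variables.
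\item In the same setting, with smooth payoffs and an inward boundary condition, independence fails generically, even within zero-sum games. Each outcome in a non-empty open set is an exact and strict equilibrium in some smooth system (Theorem \ref{t3}).
\item For three players with scalar strategies, the partial symmetry assumed by Satoh and Tanaka restores the existence of $\eps$-equilibria (Theorem \ref{t4}).
\end{enumerate}
In the positive results the system may depend on the game and on $\eps$. Section 4 shows that $\eps$ cannot in general be replaced by zero, and treats relative profit maximization in an oligopoly.

The closest earlier idea is that of \citet{km}. They observe that, without uncertainty, competition in supply functions supports a large set of oligopoly outcomes\footnote{\citet{kkls} prove a folk theorem for two-player games with commitment devices. It allows randomized outcomes.}. Here payoffs are arbitrary, and the new variables must be global coordinates. Whether any outcome can be supported then becomes a topological question. The tools that we use for it are classical\footnote{Lemma \ref{l2} is related to the $n$-player Hex theorem of \citet{gale}. Lemma \ref{l3} adapts the general position argument of \citet{whitney}. The spanning tree in Lemma \ref{l4} is the watershed construction of image analysis; see \citet{cousty}. For the facts on knots and homology used below see \citet{rolfsen} and \citet{hatcher}.}.

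Section 2 sets out the model and the constructions on which the positive results rest.

\section{The model}

There are $n\geq2$ players. Player $i$ has the strategy set $T_i=[-1,1]^{m_i}$, $m_i\geq1$. The set of outcomes is $T=T_1\times\dots\times T_n$, and we put
\[\partial_iT=\{t\in T: t_i\in\partial T_i\}.\]
The game is \emph{scalar} if every $m_i=1$. Then $e_i$ denotes the $i$-th unit vector, and the two faces $t_i=\pm1$ of $T$ are called the \emph{$i$-faces}. The only standing assumption is
\begin{quote}
Each payoff function $u_i:T\to\R$ is continuous.
\end{quote}
The game is \emph{zero-sum} if $\sum_iu_i=0$. Smooth means $C^\infty$, and open subsets of $T$ are open relative to $T$.

A \emph{system of strategic variables} is a homeomorphism $g:T\to T$ such that $g(\partial_iT)=\partial_iT$ for every $i$. In this system Player $i$ chooses $s_i\in T_i$ and the outcome is $g(s)$. By deviating from $s$ he can reach the \emph{deviation set}
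\[D_i(s)=\{g(s_i',s_{-i}):s_i'\in T_i\}.\]
The outcome $x=g(s)$ is an \emph{$\eps$-equilibrium} in $g$ if
\[u_i\leq u_i(x)+\eps\quad\text{on }D_i(s),\qquad i=1,\dots,n.\]
It is a Nash equilibrium if this holds with $\eps=0$, and a \emph{strict} one if $u_i<u_i(x)$ on $D_i(s)\setminus\{x\}$ for all $i$. The set $D_i(s)$ is determined by the other players' variables and their values, so Player $i$ gains nothing more by also changing his own variable. A \emph{limit equilibrium} is a limit of outcomes $x^k$, where $x^k$ is an $\eps_k$-equilibrium in some system $g^k$ and $\eps_k\to0$.

In a scalar game, a \emph{smooth system} is the time-one map of a smooth time-dependent vector field on $T$ whose $i$-th component vanishes on $\partial_iT$ for every $i$. Smooth systems form a group. Our existence results use only smooth systems, while our non-existence results cover all systems.

We use three known results.

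\begin{lemma}\label{l1}
Let $T=[-1,1]^n$.
\begin{enumerate}
\item[(i)] If $F:T\to\R^n$ is continuous, and for each $i$ we have $F_i\leq0$ on $t_i=-1$ and $F_i\geq0$ on $t_i=1$, then $F$ has a zero.
\item[(ii)] If $h$ is a smooth map from a neighborhood of $0$ into $\inte T$ with $\det Dh(0)>0$, then some smooth system agrees with $h$ near $0$.
\item[(iii)] Let two smoothly embedded arcs in a rectangle meet its boundary exactly at their end points, transversally and away from the corners, and let them coincide near those points. Then one is carried onto the other by the time-one map of a smooth time-dependent vector field with compact support in the interior.
\end{enumerate}
\end{lemma}

Part (i) is the Poincar\'e--Miranda theorem \citep{kulpa}. Part (ii) is the disc theorem for the manifold $\inte T$ \citep[Chapter 8, Theorem 3.1]{hirsch}. Part (iii) follows from the smooth Schoenflies theorem and \citet{smale}.

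Systems are related to the model with two strategic variables as follows. Call $f:T\to T$ \emph{elementary} if, for every set $I$ of players, the map $f^I$ that replaces $t_i$ by $f_i(t)$ for $i\in I$ is a homeomorphism of $T$. This says that every pattern of choices between $t_i$ and $s_i=f_i(t)$ defines a game. Then $t_i\mapsto f_i(t)$ is a homeomorphism of $T_i$, so it preserves $\partial T_i$. Hence every pattern $(f^I)^{-1}$ is a system.

Conversely, every smooth system is a finite composition of elementary maps. To see this, divide time into intervals so short that each factor $f$ differs from the identity by a map with Lipschitz constant less than one. Each $f^I$ is then one-to-one. It is onto by Lemma \ref{l1}(i), applied to $f^I(t)-y$ for $y\in T$.

For the rest of this section the game is scalar. An \emph{$i$-crossing} is a compact connected subset of $T$ that meets both $i$-faces. Since a system permutes the two $i$-faces, every deviation set $D_i(s)$ is an $i$-crossing. Define
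\[V_i=\{x\in T: x\text{ maximizes }u_i\text{ on some $i$-crossing containing }x\},\qquad E=\bigcap_{i=1}^nV_i.\]

\begin{lemma}\label{l2}
Each $V_i$ is closed, $E$ is non-empty, and every limit equilibrium belongs to $E$.
\end{lemma}

\begin{proof}
Let $x^k\to x$ and $\eps_k\to0$, and let $K^k\ni x^k$ be $i$-crossings on which $u_i\leq u_i(x^k)+\eps_k$. A subsequence of the $K^k$ converges in the Hausdorff metric. Its limit is an $i$-crossing that contains $x$ and on which $u_i\leq u_i(x)$. This proves the first and the last assertions.

The set $V_i$ meets every path joining the $i$-faces, at a point where $u_i$ is largest. The components of $T\setminus V_i$ are open and path-connected, so none of them meets both $i$-faces. Put $F_i(t)=-\mathrm{dist}(t,V_i)$ on the components that meet the face $t_i=-1$, and $F_i(t)=\mathrm{dist}(t,V_i)$ elsewhere. Then $F$ satisfies the assumptions of Lemma \ref{l1}(i), and its zeros belong to $E$.
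\end{proof}

At a point of $E$ each player has a crossing along which he does not want to move. The problem is to make approximations of these crossings the coordinate axes of a single system. In four or more dimensions this is always possible.

\begin{lemma}\label{l3}
Let $n\geq4$. For each $i$ let $N_i$ be a connected open subset of $T$ that meets both $i$-faces. Let $g_0$ be a smooth system with $g_0(re_i)\in N_i$ for all $i$ and all small $r\neq0$. Then there is a smooth system $g$ with $g(0)=g_0(0)$ and
\[g(re_i)\in N_i\qquad\text{for all $i$ and }0<|r|\leq1.\]
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Replacing $N_i$ by $g_0^{-1}(N_i)$, we may assume that $g_0$ is the identity. Let $\alpha$ range over the $2n$ vectors $\pm e_i$, and write $N_{\pm e_i}=N_i$.

The set $N_\alpha$ contains a point $y$ in the relative interior of the face with center $\alpha$. Multiply the constant field $y-\alpha$ by a smooth function that equals one near the segment $[\alpha,y]$ and vanishes near $0$ and near the other faces. The resulting smooth system is the translation by $y-\alpha$ near $\alpha$. Pulling all the $N_i$ back by these systems, we may assume that $\alpha\in N_\alpha$ for every $\alpha$.

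\item The set $N_\alpha\cap\inte T$ is connected, because every boundary point of $T$ has arbitrarily small neighborhoods with convex intersection with $\inte T$. Hence, for a small $\delta>0$, there are smooth paths $\gamma_\alpha:[0,1]\to T$ with
\[\gamma_\alpha(r)\in N_\alpha\cap\inte T\ \text{ for }0<r<1,\qquad \gamma_\alpha(r)=r\alpha\ \text{ for }r\notin(\delta,1-\delta).\]
Let $\rho\geq0$ be smooth and positive exactly on $(\delta,1-\delta)$. For parameters $p_\alpha,q_\alpha\in\R^n$ and $\tau\in[0,1]$ put
\[H_\tau(\alpha,r)=(1-\tau)r\alpha+\tau\gamma_\alpha(r)+\tau\rho(r)(p_\alpha+rq_\alpha).\]
If the parameters are small, then $H_\tau(\alpha,r)\in\inte T$ for $r<1$, and $H_1(\alpha,r)\in N_\alpha$ for $r>0$.

\item Let $\tau>0$, $r\in(\delta,1-\delta)$, $r'\in[0,1]$ and $(\beta,r')\neq(\alpha,r)$. The difference
\begin{equation}\label{e1}
H_\tau(\alpha,r)-H_\tau(\beta,r')
\end{equation}
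is an affine function of the parameters, and it is onto $\R^n$. Indeed, if $\beta\neq\alpha$, the coefficient of $p_\alpha$ is $\tau\rho(r)\neq0$. If $\beta=\alpha$, the coefficients of $p_\alpha$ and $q_\alpha$ are $\tau(\rho(r)-\rho(r'))$ and $\tau(r\rho(r)-r'\rho(r'))$, which cannot both vanish.

Thus the zeros of (\ref{e1}) have codimension $n$ in the space of the parameters and the three variables $r,r',\tau$. Since $n>3$, their projection to the parameter space has measure zero. Likewise $\partial H_\tau(\alpha,r)/\partial r$ is an affine function of the parameters onto $\R^n$, because $\rho'(r)$ and $\rho(r)+r\rho'(r)$ cannot both vanish. We can therefore fix small parameters for which neither (\ref{e1}) nor this derivative is ever zero.

\item Now $(\alpha,r,\tau)\mapsto(H_\tau(\alpha,r),\tau)$, $0<r<1$, is a proper one-to-one immersion into $(\inte T\setminus\{0\})\times[0,1]$, and so it is an embedding with closed image. The velocity $\partial H_\tau/\partial\tau$ has compact support on this image. By a partition of unity it extends to a smooth time-dependent vector field with compact support in $\inte T\setminus\{0\}$. The time-one map $g$ satisfies $g(r\alpha)=H_1(\alpha,r)$.\qedhere
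\end{enumerate}
\end{proof}

In two dimensions general position is not available, and the two axes must be constructed together.

\begin{lemma}\label{l4}
Let $n=2$. For every $\eps>0$ there is a smooth system $g$ in which $g(0)$ is an $\eps$-equilibrium.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Draw $t_1$ horizontally. Divide $T$ into $k\times k$ equal cells, where $k\geq2$ is so large that each payoff differs by less than $\eps$ at points within distance $2/k$. Form a graph whose vertices are the cells and two further vertices $o_-$ and $o_+$. Join cells that have a common side, and let the weight of the edge be the value of $u_1$ at the midpoint of that side. Join $o_-$ to the cells of the left column and $o_+$ to those of the right column, with weights below $\min u_1$.

Take a spanning tree of least total weight. It contains every edge at $o_\pm$, since each is the unique lightest edge at its cell. Let $e^*$ be a heaviest edge on the tree path from $o_-$ to $o_+$. It joins two cells. Its removal leaves two trees $A\ni o_-$ and $B\ni o_+$, which contain the left and the right column respectively.

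\item Let $e$ be any edge joining cells $a\in A$ and $b\in B$. By minimality, no edge on the tree path from $a$ to $b$ is heavier than $e$. This path contains $e^*$, so no edge on the tree path from $o_-$ to $o_+$ is heavier than $e$ either. The union of these two paths is connected. Therefore no edge on the tree paths from $o_-$ to $a$ and from $b$ to $o_+$ is heavier than $e$.

\item Consider the plane graph formed by the sides that separate a cell of $A$ from a cell of $B$. Its interior nodes have even degree. It has no node on the left or right side of $T$, and it has an odd number of nodes on the bottom, all of degree one. So some component joins the bottom to the top. Let $L_2$ be a simple path doing so.

Among the midpoints of the sides in $L_2$, let $x$ maximize $u_2$. Let $a\in A$ and $b\in B$ be the cells adjacent to $x$. Follow the tree path from $o_-$ to $a$, pass through $x$, and follow the tree path from $b$ to $o_+$. Draw this route through the centers of the cells, with horizontal segments from the left side and to the right side of $T$. We get a simple arc $L_1$ that meets $L_2$ only at $x$, at a right angle. By step 2 and the choice of $x$,
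\begin{equation}\label{e2}
u_i<u_i(x)+\eps\quad\text{on }L_i,\qquad i=1,2.
\end{equation}
Round the corners of both arcs, keeping these properties.

\item Both arcs are perpendicular to $\partial T$ near their ends. By the translations in step 1 of Lemma \ref{l3}, we make $L_i$ coincide with the $i$-th axis near its ends. By Lemma \ref{l1}(iii), we carry $L_2$ onto the vertical axis. Near its single intersection with this axis, $L_1$ is now a graph $t_2=\varphi(t_1)$. The field $-\varphi(t_1)e_2$, cut off outside a small neighborhood of the segment from $(0,\varphi(0))$ to $0$, preserves the vertical axis. Its time-one map makes $L_1$ coincide with the horizontal axis near $0$. Finally we apply Lemma \ref{l1}(iii) to $L_1$ in each half of $T$.

The inverse $g$ of the composite map takes the $i$-th axis to the original $L_i$, and $0$ to $x$. By (\ref{e2}) it has the required property.\qedhere
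\end{enumerate}
\end{proof}

\section{The main results}

We first determine the formats in which a change of variables always yields an approximate equilibrium.

\begin{theorem}\label{t1}
Fix $n\geq2$ and the dimensions $m_1,\dots,m_n$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For every game and every $\eps>0$, some system has an $\eps$-equilibrium.
\item[(b)] For every zero-sum game with polynomial payoffs, some system has a $\frac14$-equilibrium.
\item[(c)] $m_1=\dots=m_n=1$ and $n\neq3$.
\end{enumerate}
Under (c), the system in (a) can be taken smooth.
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Step 1 shows that (c) implies (a). The other steps show that (b) fails when (c) fails.
\begin{enumerate}
\item Assume (c). For $n=2$ apply Lemma \ref{l4}. For $n\geq4$ take any $x\in E$, which exists by Lemma \ref{l2}. Let $N_i$ be the component of $\{u_i<u_i(x)+\eps/2\}$ containing $x$. It is open and contains an $i$-crossing. Choose $x'\in\inte T\cap\bigcap_iN_i$, as near to $x$ as we wish, with $u_i(x')>u_i(x)-\eps/2$ for all $i$. Lemma \ref{l1}(ii) gives a smooth system $g_0$ with $g_0(0)=x'$. Lemma \ref{l3} then gives a smooth system $g$ with $g(0)=x'$ and $D_i(0)\subset N_i$. So $x'$ is an $\eps$-equilibrium in $g$.

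\item Let $n=3$ and let strategies be scalar. Let $B$ be the closed unit disc in $\R^2$, with boundary $S^1$. Choose a smooth embedding $\kappa:B\times[-1,1]\to T$ whose image is a tube tied in a trefoil knot. We require that $\kappa(z,r)=(z/2,r)$ for $r$ near $\pm1$, and that the tube meets $\partial T$ only in its two end discs. Put
\[U=\kappa(\inte B\times[-1,1]),\qquad X=T\setminus U,\]
\[W=\kappa(S^1\times[-1,1]),\qquad \Sigma=\partial_1T\cup\partial_2T.\]
The space $X$ is the exterior of the trefoil. Its fundamental group $\langle a,b\mid a^2=b^3\rangle$ is not abelian, and $H_1(X)=\mathbb Z$ is generated by the circle $\mu=\kappa(S^1\times\{-1\})$. Hence there is a continuous map $F:X\to S^1$ of degree one on $\mu$.

The sets $W$ and $\Sigma$ are disjoint annuli, and their core circles are homotopic to $\mu$ in $X$. By the homotopy extension property we may therefore assume that
\[F(\kappa(z,r))=z\ \text{ on }W,\qquad F(t)=\frac{(t_1,t_2)}{\sqrt{t_1^2+t_2^2}}\ \text{ on }\Sigma.\]
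Extend $F$ over the tube by $F(\kappa(z,r))=z$. Then $F=(F_1,F_2):T\to B$ is continuous, and $|F|=1$ on $X$. Define a zero-sum game by
\begin{equation}\label{e3}
u_1=-F_1^2,\qquad u_2=-F_2^2,\qquad u_3=F_1^2+F_2^2.
\end{equation}

\item Fix any system $g$ and any $s$. For $i=1,2$ the function $F_i$ has opposite signs on the two $i$-faces. It therefore vanishes somewhere on $D_i(s)$, and Player $i$ can obtain $0$.

We claim that Player 3 can obtain $1$. Otherwise $L=D_3(s)$ lies in $U$. Then $L$ does not meet $\Sigma=g(\Sigma)$, so $(s_1,s_2)$ is an interior point of the square. Since
\[T\setminus L=g\bigl(([-1,1]^2\setminus\{(s_1,s_2)\})\times[-1,1]\bigr),\]
the space $T\setminus L$ deformation retracts onto $\Sigma$. Thus $\pi_1(T\setminus L)=\mathbb Z$, and there is a map $\theta:T\setminus L\to S^1$ of degree one on $\mu$. By homotopy extension we may assume that $\theta(\kappa(z,r))=z$ on $W$. Define $R:T\setminus L\to X$ to be the identity on $X$, and put
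\[R(\kappa(z,r))=\kappa\bigl(\theta(\kappa(z,r)),r\bigr)\]
at the points of the closed tube that are not on $L$. The two definitions agree on $W$, so $R$ is a continuous retraction. It follows that $\pi_1(X)$ embeds in $\mathbb Z$, a contradiction.

The best replies thus pay $0$, $0$ and $1$, while the payoffs at $g(s)$ sum to zero. Some player gains at least $1/3$ by deviating.

\item Next let $n\geq2$ be arbitrary and let some strategy be a vector, say $m=m_1\geq2$. For any system $g$, any $i$ and any $s_{-i}$, the map
\begin{equation}\label{e4}
(T_i,\partial T_i)\to(T_i,\partial T_i),\qquad s_i\mapsto g_i(s_i,s_{-i}),
\end{equation}
is composed of an inclusion into $(T,\partial_iT)$, the map $g$, and a projection. All three are homotopy equivalences of pairs. So (\ref{e4}) has degree $\pm1$, and it is onto.

Let $y$ be the first coordinate of $t_2$, and let $Q=T_1\times[-1,1]$ be the set of pairs $(t_1,y)$. Remove two small open discs from $T_1\times\{0\}$, and join their boundaries by a tube $S^{m-1}\times[0,1]$ lying above $y=0$ in the interior of $Q$. After smoothing, this gives a connected $m$-manifold $M$ with boundary $\partial T_1\times\{0\}$ and infinite fundamental group. It separates $y=-1$ from $y=1$. Identify a thin two-sided collar of $M$ with $M\times[-1,1]$, so that the collar meets $\partial Q$ exactly in $\partial M\times[-1,1]$, a subset of $\partial T_1\times(-1,1)$. Let $\varphi:Q\to[-1,1]$ be the collar coordinate, extended by $-1$ and $1$ on the two sides. Put
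\[u_1=\varphi(t_1,y)^2,\qquad u_2=-u_1,\qquad u_i=0\ \text{ for }i\geq3.\]

Since (\ref{e4}) is onto, the connected set $D_2(s)$ contains points with $y=-1$ and with $y=1$. So Player 2 can obtain $0$.

Suppose that Player 1 cannot obtain $1$. Then (\ref{e4}) for $i=1$ factors through the pair $(M,\partial M)\times(-1,1)$. As $T_1$ is simply connected, it factors through $(\tilde M,\partial\tilde M)\times(-1,1)$, where $\tilde M$ is the universal cover of $M$. This cover is a connected non-compact $m$-manifold, so $H_m(\tilde M,\partial\tilde M)=0$. Then (\ref{e4}) has degree zero, a contradiction. Hence at every outcome of every system some player gains at least $1/2$.

\item In either game approximate $u_1,\dots,u_{n-1}$ by polynomials and let $u_n$ be minus their sum, so that every payoff changes by less than $1/30$. Some player still always gains at least $\frac13-\frac1{15}>\frac14$.\qedhere
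\end{enumerate}
\end{proof}

In the game (\ref{e3}) the set $E$ is the knotted core of the tube, and none of its points is a limit equilibrium. With more players, Lemma \ref{l2} and step 1 above give a complete description.

\begin{theorem}\label{t2}
In a scalar game with $n\geq4$, the set of limit equilibria is exactly $E$. It is unchanged if only smooth systems are allowed. In particular, all limit equilibria give the same payoffs if and only if $(u_1,\dots,u_n)$ is constant on $E$.
\end{theorem}

For scalar zero-sum games with any $n$ there is also a simple bound. Put
\[v_i=\min_{V_i}u_i,\qquad \Delta=-\sum_{i=1}^nv_i.\]
We have $\Delta\geq0$ because $E$ is non-empty. The maximum of $u_i$ on any deviation set $D_i(s)$ is at least $v_i$. So every $\eps$-equilibrium $x$ of every system satisfies
\begin{equation}\label{e5}
v_i-\eps\leq u_i(x)\leq v_i+\Delta+(n-1)\eps.
\end{equation}
For $n=2$ every $1$-crossing meets every $2$-crossing, as in the game of Hex. This gives $v_1+v_2\geq0$, so $\Delta=0$ and equilibrium payoffs do not depend on the system.

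The next theorem shows that for $n\geq4$ the opposite is typical, even for exact equilibria. For $a=(a_1,\dots,a_n)\in(\R^n)^n$, the \emph{perturbed game} has the payoffs $u_i^a(t)=u_i(t)+a_i\cdot t$.

\begin{theorem}\label{t3}
Consider a scalar game with $n\geq4$ and smooth payoffs such that
\begin{equation}\label{e6}
t_i\,\frac{\partial u_i}{\partial t_i}(t)<0\qquad\text{for all $i$ and all }t\in\partial_iT.
\end{equation}
For almost every sufficiently small $a$, the perturbed game has a non-empty open set $G$ of outcomes, dense in its set $E\cap\inte T$, such that every point of $G$ is a strict Nash equilibrium in some smooth system. No player's payoff is constant on $G$.

If the game is zero-sum, the same holds for almost every sufficiently small $a$ in the subspace $\sum_ia_i=0$.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Condition (\ref{e6}) persists for small $a$. Choose $\eta>0$ so that the inequality in (\ref{e6}) holds whenever $|t_i|\geq1-\eta$. An $i$-crossing of the cube $[-1+\eta,1-\eta]^n$ extends to an $i$-crossing of $T$ by two segments along which the payoff of Player $i$ decreases. Lemma \ref{l2}, applied to the smaller cube, therefore shows that $E\cap\inte T\neq\emptyset$.

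Call $y$ \emph{stationary for $i$} if
\[\nabla u_i^a(y)\cdot(t-y)\geq0\quad\text{for all }t\in C,\]
where $C$ is either $T$ or an $i$-face containing $y$. Let $Z_i$ be the set of values of $u_i^a$ at such points. It is compact. Divide $T$ into its relatively open faces of dimensions $0,\dots,n$. A stationary point is a critical point of the restriction of $u_i^a$ to the open face containing it. So $Z_i$ has measure zero by Sard's theorem. Put
\[J(x)=\{i:u_i^a(x)\in Z_i\}.\]

\item We show that almost every small $a$ has the following two properties.
\begin{enumerate}
\item[(A)] The set where $\nabla u_1^a$ and $\nabla u_2^a$ are linearly dependent has measure zero.
\item[(B)] Let $x\in\inte T$. Either the gradients $\nabla u_i^a(x)$, $i\in J(x)$, are linearly independent, or $J(x)=\{i\}$ and $x$ is a non-degenerate critical point of $u_i^a$ whose value is taken at no other stationary point for $i$.
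\end{enumerate}
In both parameter spaces any $n-1$ of the vectors $a_i$ vary freely. So (A) follows from Fubini's theorem.

By Sard's theorem, for almost every $a_i$ all critical points of $u_i^a$ on all open faces are non-degenerate. By the implicit function theorem, the non-degenerate critical points lie on countably many smooth local branches $y_i(a_i)$. The value $z_i(a_i)=u_i^a(y_i(a_i))$ has gradient $y_i(a_i)$. Hence the gradient with respect to $a_i$ of
\[\Phi_i(x,a_i)=u_i^a(x)-z_i(a_i)\]
is $x-y_i(a_i)$.

Let $J$ be a set of players whose vectors $a_i$ vary freely, and choose a branch for each of them. The map $(\Phi_i)_{i\in J}$ is a submersion where $x\neq y_i(a_i)$ for all $i\in J$. The parametric transversality theorem gives, for almost every $a$, all such choices and all $x\in\inte T$,
\begin{equation}\label{e7}
\Phi_i=0\text{ and }x\neq y_i\text{ for all }i\in J\ \Longrightarrow\ (\nabla u_i^a(x))_{i\in J}\text{ are independent}.
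\end{equation}

Fix $a_i$ as above, let $x$ be one of the countably many interior critical points of $u_i^a$, and let $j\neq i$. The function $\Phi_j(x,\cdot)$ has non-zero gradient except possibly at $a_j=-\nabla u_j(x)$, so its zero set has measure zero. Thus, for almost every $a$, $J(x)=\{i\}$ at every interior critical point of $u_i^a$. By (\ref{e7}) with $J=\{i\}$, the second alternative of (B) holds there.

At any other interior point (\ref{e7}) gives the first alternative, unless we are in the zero-sum case and $J(x)$ contains all players. In that case $\sum_iz_i(a_i)=0$ for some stationary points $y_1,\dots,y_n$. There are three possibilities.
\begin{itemize}
\item The $y_i$ do not all coincide. Then $\sum_iz_i$ has non-zero derivative along the subspace $\sum_ia_i=0$, and such $a$ form a null set.
\item They coincide at an interior point $y$. Then $(a_1,a_2)=-(\nabla u_1(y),\nabla u_2(y))$, and such $a$ also form a null set.
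\item They coincide at a point $y\in\partial_kT$. In the inward direction parallel to $e_k$, the derivative of $u_i^a$ at $y$ is non-negative for $i\neq k$ by stationarity, and positive for $i=k$ by (\ref{e6}). This is impossible in a zero-sum game.
\end{itemize}
This proves (B). From now on we fix such an $a$ and drop the superscript.

\item Let $G_i$ be the set of $x\in\inte T$ with the following properties: $\nabla u_i(x)\neq0$, and some component $N_i(x)$ of $\{u_i<u_i(x)\}$ meets both $i$-faces and contains all points near $x$ at which $u_i<u_i(x)$. The closure of $N_i(x)$ is an $i$-crossing containing $x$, so $G_i\subset V_i$.

The set $G_i$ is open. Indeed, take a coordinate box $O$ around $x\in G_i$ in which $u_i$ is one of the coordinates. Take a path in $N_i(x)$ that joins the $i$-faces and meets $O$, and let $c'<u_i(x)$ be the maximum of $u_i$ on it. For $x'\in O$ with $u_i(x')>c'$, the set $O\cap\{u_i<u_i(x')\}$ is connected and meets the path. So $x'\in G_i$.

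Let $\lambda>0$ be such that $1/\lambda$ exceeds the Lipschitz constant of $\nabla u_i$. Let $P(y)$ be the point of $T$ nearest to $y-\lambda\nabla u_i(y)$. The map $P$ is continuous, and
\[\nabla u_i(y)\cdot(P(y)-y)\leq-|P(y)-y|^2/\lambda.\]
So $u_i$ strictly decreases along the segment from $y$ to $P(y)$, unless $P(y)=y$, in which case $y$ is stationary. This gives the following fact.
\begin{enumerate}
\item[(C)] Let $K$ be an $i$-crossing on which $u_i\leq c$ and which contains no stationary point for $i$ of value $c$. Then one component of $\{u_i<c\}$ meets both $i$-faces, and contains $K\cap\{u_i<c\}$ and all the segments $(y,P(y)]$, $y\in K$.
\end{enumerate}
To prove it, note that a point of $K$ of value $c$ on an $i$-face is not stationary on that face. By adding to $K$ short descending segments within the faces, we may assume that $K\cap\{u_i<c\}$ meets both $i$-faces. The set $P(K)$ is connected and lies in $\{u_i<c\}$. The component containing it has the required properties.

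By (C), every $x\in V_i\cap\inte T$ with $u_i(x)\notin Z_i$ belongs to $G_i$.

\item We show that every $x\in E\cap\inte T$ is a limit of points of $\bigcap_iG_i$. For $i\notin J(x)$ the set $G_i$ is a neighborhood of $x$, so only the players in $J(x)$ matter.

Suppose that their gradients are independent, or that the second alternative of (B) holds and $x$ is not a local maximum. Then there is a vector $w$ such that $u_i(x+rw)$ has positive derivative for all small $r>0$ and all $i\in J(x)$. Adding the segment $[x,x+rw]$ to a crossing shows that $x+rw\in V_i$. For almost every small $r$ we also have $u_i(x+rw)\notin Z_i$ for all $i\in J(x)$. These points lie in $\bigcap_iG_i$.

In the remaining case $J(x)=\{i\}$ and $x$ is a non-degenerate local maximum of $u_i$, with value $c$. By the Morse lemma there is a closed coordinate ball $O\subset\inte T$ around $x$ on which $u_i=c-|z|^2$. Let $K\ni x$ be an $i$-crossing on which $u_i\leq c$. Since $\partial O$ is connected, $(K\setminus\inte O)\cup\partial O$ is again an $i$-crossing. By (B) it satisfies the assumption of (C). So some path joins the $i$-faces, meets $\partial O$, and has a maximum $c'<c$ of $u_i$. Every $x'\in O\setminus\{x\}$ with $u_i(x')>c'$ lies in $G_i$, because the shell $O\cap\{u_i<u_i(x')\}$ is connected and meets this path.

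Let $G$ be $\bigcap_iG_i$ with the closed null set of (A) removed. It is open, and it is a dense subset of the non-empty set $E\cap\inte T$. All gradients are non-zero on $G$, so no payoff is constant on it.

\item Let $x\in G$, and let $\Pi_i$ be the hyperplane orthogonal to $\nabla u_i(x)$. Then $\Pi_1\neq\Pi_2$. Choose independent vectors $w_i\in\Pi_i$ for $i\geq3$. Choose $w_2\in\Pi_2$ outside their span and outside $\Pi_1$. The span of $w_2,\dots,w_n$ is a hyperplane different from $\Pi_1$, so we can choose $w_1\in\Pi_1$ with $\det(w_1,\dots,w_n)>0$. Put
\[h(s)=x+\sum_{i=1}^n\bigl(s_iw_i-\Lambda s_i^2\nabla u_i(x)\bigr).\]
Then
\[u_i(h(re_i))=u_i(x)+r^2\Bigl(\tfrac12w_i\cdot D^2u_i(x)w_i-\Lambda|\nabla u_i(x)|^2\Bigr)+o(r^2).\]
For large $\Lambda$ it follows that $h(re_i)\in N_i(x)$ for all $i$ and all small $r\neq0$. By Lemma \ref{l1}(ii) and Lemma \ref{l3} there is a smooth system $g$ with $g(0)=x$ and $g(re_i)\in N_i(x)$ for $0<|r|\leq1$. In this system $x$ is a strict Nash equilibrium.\qedhere
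\end{enumerate}
\end{proof}

Finally we return to three players. No example like (\ref{e3}) exists if two of them are symmetric.

\begin{theorem}\label{t4}
Consider a scalar three-player game with $u_1=u_2$ on the plane $t_1=t_2$. For every $\eps>0$ there is a smooth system that commutes with the interchange of Players 1 and 2 and has an $\eps$-equilibrium $x$ with $x_1=x_2$.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Apply Lemma \ref{l4}, with $\eps/2$, to the two-player game with strategies $r,q$ and payoffs $u_1(r,r,q)$, $u_3(r,r,q)$. Let $(\xi_1,\xi_2)$ be the time-dependent field that generates the resulting system. The field
\[\Bigl(\xi_1(t_1,t_3),\ \xi_1(t_2,t_3),\ \tfrac12\xi_2(t_1,t_3)+\tfrac12\xi_2(t_2,t_3)\Bigr)\]
generates a smooth system $\bar g$ of the cube. It commutes with the interchange, and on the plane $t_1=t_2$ it is the system given by Lemma \ref{l4}. Put $x=\bar g(0)$ and $L=\{(r,r,0):|r|\leq1\}$. Then $u_i\leq u_i(x)+\eps/2$ on $\bar g(L)$ for $i=1,2$, and $u_3\leq u_3(x)+\eps/2$ on the image of the third axis.

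\item Let $k_\tau$ be the flow of the field
\begin{equation}\label{e8}
\bigl((1-t_1^2)(t_2-t_1),\ (1-t_2^2)(t_1-t_2),\ 0\bigr).
\end{equation}
Each $k_\tau$ is a smooth system that commutes with the interchange and fixes the third axis. Along the flow, $d=|t_1-t_2|$ satisfies $\dot d=-(2-t_1^2-t_2^2)d$. If $d\leq1$, then $t_1^2+t_2^2\leq1+(1-d)^2\leq2-d$, and so $\dot d\leq-d^2$. Thus $k_\tau$ takes the first two axes into the set where $t_3=0$ and $d\leq1/(1+\tau)$. This set shrinks to $L$ as $\tau\to\infty$. By uniform continuity, $x$ is an $\eps$-equilibrium in $\bar g\circ k_\tau$ for large $\tau$.\qedhere
\end{enumerate}
\end{proof}

\section{Various examples}

\begin{enumerate}
\item \emph{A game of pursuit.} Let $n=2$ and $u_1=-u_2=(t_1-t_2)^2$. In the original variables a best reply gives Player 1 at least $1$ and gives Player 2 the payoff $0$. So there is no $\eps$-equilibrium for $\eps<1/2$. In the system $k_\tau$ generated by the first two components of (\ref{e8}), the origin is a $(1+\tau)^{-2}$-equilibrium.

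No system has an exact equilibrium. Player 2 can always reach the diagonal, so an equilibrium would give Player 1 the payoff $0$. His deviation set would then be the whole diagonal. But a deviation set of Player 1 either lies in $\partial_2T$ or is disjoint from it, and the diagonal does neither. Thus $\eps$ cannot be replaced by zero in Theorem \ref{t1}.

\item \emph{Relative profit maximization.} There are $n$ firms with outputs $x_i$, constant marginal costs $c_i$ and prices $p_i=a-x_i-b\sum_{j\neq i}x_j$, where $0<b<1$. With $\pi_i=(p_i-c_i)x_i$, the payoffs
\[u_i=\pi_i-\frac1{n-1}\sum_{j\neq i}\pi_j\]
sum to zero. Outputs lie in compact intervals, which we identify with $[-1,1]$.

Put $\alpha_i=a-c_i$ and $h=(n-2)b$. Let $\beta_i$ and $y$ be the averages of $\alpha_j$ and $x_j$ over $j\neq i$, and let $d_j=x_j-y$. Then
\[u_i=\alpha_ix_i-x_i^2-hx_iy-\beta_iy+(1+h)y^2+\sum_{j\neq i}\frac{(1-b)d_j^2-(\alpha_j-\beta_i)d_j}{n-1}.\]
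This function is strictly concave in $x_i$ and strictly convex in $x_{-i}$. Assume that its saddle point is feasible for each $i$. This is so if all costs are close to some $c$ and $(a-c)/(2+h)$ is interior to the intervals. The saddle value is
\[\omega_i=\frac{(\alpha_i-\beta_i)\bigl((1+h)\alpha_i+\beta_i\bigr)}{(2+h)^2}-\frac{\sum_{j\neq i}(\alpha_j-\beta_i)^2}{4(n-1)(1-b)}.\]

Every $i$-crossing contains a point at which Firm $i$ produces its maximin output, so $v_i\geq\omega_i$. For $\ell\geq\omega_i$ the compact set $\{u_i\leq\ell\}$ has a non-empty convex section at every $x_i$, so it is an $i$-crossing. Hence $v_i=\omega_i$ and
\[E=\{x:u_i(x)\geq\omega_i\text{ for all }i\}.\]
Summing over $i$, with $\bar c$ the average cost, we obtain
\[\Delta=\frac{n^3(n-2)b^2}{4(n-1)^2(1-b)\bigl(2+(n-2)b\bigr)^2}\sum_{i=1}^n(c_i-\bar c)^2.\]
By (\ref{e5}), no change of system moves a firm's equilibrium payoff by more than $\Delta$. The bound is zero for a duopoly and for equal costs.

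If $\Delta>0$, then at the profile of maximin outputs some firm receives more than $\omega_i$. A small change in its output stays in $E$, and by strict concavity it can be chosen to change the firm's payoff. By Theorem \ref{t2}, for $n\geq4$ all limit equilibria give the same payoffs if and only if all costs are equal.
\end{enumerate}

\section{Concluding Remarks}

In scalar games the effect of strategic variables depends on the number of players. With two players some system always has a pure $\eps$-equilibrium, and in a zero-sum game equilibrium payoffs do not depend on the system. With four or more players such a system also exists, and the limit equilibria form exactly the set $E$. With three players there may be no such system, unless a condition like partial symmetry is imposed.

Two questions remain open. The first is to describe the limit equilibria of a general three-player game. The second is to find which points of $E$ can be reached by a single elementary change of variables, since our constructions use finitely many in succession.

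\end{document}
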